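\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fc}[1]{\mathcal{F}^{(1)}_{#1}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the stochastic Fokker-Planck equation for conditional McKean-Vlasov jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Agram and \O ksendal that the law of a McKean-Vlasov jump diffusion, conditioned on a Brownian common noise, solves a stochastic Fokker-Planck equation.

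We subtract the proposed right-hand side from a test function of the state, and stop the difference so that it is bounded. One application of the product rule then shows that it has conditional mean zero. No conditional expectation is interchanged with a stochastic integral, and no moment estimate is needed.

The coefficients are assumed to be Borel, with conditional moments (first for the drift, second for the diffusion and the jumps) that are almost surely integrable in time. For the bounded coefficients of the original theorem, this says only that the jump term converges absolutely.
\end{abstract}

\textbf{Keywords:} Conditional law; common noise; McKean-Vlasov equation with jumps; stochastic Fokker-Planck equation; exponential martingale.

\section{Introduction}

In a conditional McKean-Vlasov jump diffusion, the state $X(t)$ is driven by Brownian motions $B_1,\dots,B_m$ and compensated Poisson random measures $\widetilde N_1,\dots,\widetilde N_k$. The coefficients depend on the law $\mu_t$ of $X(t)$ given the history $\Fc{t}$ of the common noise $B_1$. Agram \& \O ksendal \cite[Theorem 3.3]{AO} showed, for bounded coefficients, that
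\begin{equation}\label{intro}
d\mu_t=A_0^*\mu_t\,dt+A_1^*\mu_t\,dB_1(t)
\end{equation}
in the sense of distributions, where $A_0^*$ is an integro-differential operator and $A_1^*$ is a first order differential operator. Their treatment of optimal control rests on this equation.

Without jumps, equations of this type were obtained from particle systems by Kurtz \& Xiong \cite{KX}. The usual direct proof expands $\varphi(X(t))$ by the It\^o formula and conditions each term on $\Fc{t}$. It requires four identities for adapted integrands $H$:
\begin{equation}\label{four}
\begin{gathered}
\EE\Big[\int_0^tH\,ds\,\Big|\,\Fc{t}\Big]=\int_0^t\EE[H(s)|\Fc{s}]\,ds,\\
\EE\Big[\int_0^tH\,dB_1\,\Big|\,\Fc{t}\Big]=\int_0^t\EE[H(s)|\Fc{s}]\,dB_1(s),\\
\EE\Big[\int_0^tH\,dB_r\,\Big|\,\Fc{t}\Big]=0\quad(r\ge2),\qquad
\EE\Big[\int_0^t\!\!\int_{\RR}H\,d\widetilde N_\ell\,\Big|\,\Fc{t}\Big]=0 .
\end{gathered}
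\end{equation}
The work lies in these identities. Hammersley et al \cite[Theorem 1.9]{HSS} and Lacker et al \cite[Proposition 1.2]{LSZ} follow this route for continuous processes and more general conditioning filtrations. Bao et al \cite[Proposition 2.1]{BLW} follow it for additive L\'evy noise. Germ \& Gy\"ongy \cite[Theorem 3.2]{GG} prove the identities in full, jumps included, by an independence lemma, approximation by step processes, and the inequalities of Davis, Doob and Burkholder. The proof in \cite{AO} starts from \eqref{four} and then identifies the operators by a Fourier transform in the state variable.

The arguments closest to ours come from nonlinear filtering, where an identity between functionals of $B_1$ is checked by testing it against the exponentials
\[
\exp\Big(i\int_0^th\,dB_1+\frac12\int_0^th^2\,ds\Big),\qquad h\text{ deterministic}.
\]
Bensoussan \cite[Chapter 4]{Be} derives the Zakai equation by pairing its two sides with them. Bain \& Crisan \cite[Chapter 3]{BC} and Cass et al \cite{CCC} use them to prove identities of the type \eqref{four}. We borrow these test variables, and the classical Lemma \ref{fourier} that goes with them. Our contribution is a shorter arrangement of the argument:
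\begin{itemize}
\item We subtract before we test. If $Y$ is the proposed expression for $\int\varphi\,d\mu_t$, then the $dt$ and $dB_1$ coefficients of $\varphi(X)-Y$ have conditional mean zero by the definition of $\mu$. A single product rule then replaces all of \eqref{four}. The jumps and the other Brownian motions enter only through their zero covariation with $B_1$.
\item We stop at a time determined by the common noise. This makes $\varphi(X)-Y$ bounded and preserves the zero conditional means. Hence we estimate no moment of $X$ or of any stochastic integral.
\item Nothing else is needed. The proof uses no approximation of integrands, conditional independence of filtrations, martingale representation or particle system.
\end{itemize}

We prove \eqref{intro} for every solution with Borel coefficients that satisfies the pathwise integrability condition \eqref{H}. Under the hypotheses of \cite{AO}, this condition is just the absolute convergence of the jump term, which is left implicit there; see Remark \ref{scope}.

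Section 2 fixes the notation and lists the tools. The theorem is stated and proved in Section 3. Section 4 records its controlled and absolutely continuous forms and gives an example with unbounded coefficients.

\section{Preliminaries}

We work on $[0,T]$ and on a filtered probability space $(\Omega,\mathcal F,\mathbb F=\{\mathcal F_t\},P)$ satisfying the usual conditions. It carries an $m$-dimensional $\mathbb F$-Brownian motion $B$ and $\mathbb F$-Poisson random measures $N_1,\dots,N_k$ with L\'evy measures $\nu_1,\dots,\nu_k$, all mutually independent. The filtration generated by $B_1$ and the null sets is $\mathbb F^{(1)}=\{\Fc{t}\}$.

\subsection{Measures and distributions}

We write $\langle\mu,g\rangle=\int g\,d\mu$. The set $\mathcal P(\RR^d)$ of Borel probability measures has the weak topology. The space $C_b^2$ consists of the $C^2$ functions on $\RR^d$ that are bounded together with their first and second derivatives. It contains the Schwartz space $\mathcal S$. The distributional derivatives of a finite signed measure $\lambda$ act on $\varphi\in C_b^2$ by
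\[
\langle D_j\lambda,\varphi\rangle=-\langle\lambda,D_j\varphi\rangle,\qquad
\langle D_{n,j}\lambda,\varphi\rangle=\langle\lambda,D_{n,j}\varphi\rangle,
\]
where $D_j=\partial/\partial x_j$ and $D_{n,j}=D_nD_j$. For a Borel map $\gamma:\RR^d\to\RR^d$, the $\gamma$-shift $\mu^{(\gamma)}$ is the image of $\mu$ under $x\mapsto x+\gamma(x)$.

If $\mu$ is a regular conditional distribution of a random vector $V$ given a $\sigma$-algebra $\mathcal G$, then
\begin{equation}\label{cond}
\EE[g(V,\cdot)\,|\,\mathcal G](\omega)=\int_{\RR^d}g(x,\omega)\,\mu(dx,\omega)\quad\text{a.s.}
\end{equation}
for every $\mathcal B(\RR^d)\otimes\mathcal G$-measurable $g$ such that $g\ge0$ or $g(V,\cdot)$ is integrable. For indicators of rectangles this is the definition, and the monotone class theorem gives the rest.

\subsection{Tools from stochastic calculus}

We use the It\^o formula for jump diffusions \cite[Theorem 1.16]{OS} and the product rule $d(UV)=U_-dV+V_-dU+d[U,V]$. We also use that a local martingale which starts at $0$ and is dominated by an integrable random variable has mean zero. The last tool is the following classical fact; compare \cite[Lemma B.39]{BC}.

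\begin{lemma}\label{fourier}
Let $\xi$ be an integrable real random variable such that
\[
\EE\Big[\xi\exp\Big(i\sum_{j=1}^r\lambda_jB_1(t_j)\Big)\Big]=0
\]
for all $r\ge1$, $\lambda_j\in\RR$ and $t_j\in[0,t]$. Then $\EE[\xi|\Fc{t}]=0$.
\end{lemma}

\dproof
The image of the finite signed measure $\xi\,dP$ under $(B_1(t_1),\dots,B_1(t_r))$ has zero Fourier transform, so it is zero. Thus $\xi\,dP$ vanishes on the cylinder events, and these form an algebra which generates $\Fc{t}$ up to null sets.
\fproof

\section{The stochastic Fokker-Planck equation for the conditional law}

Consider the equation in $\RR^d$
\begin{align}
dX(t)&=\alpha(t,X(t),\mu_t)\,dt+\beta(t,X(t),\mu_t)\,dB(t)\nonumber\\
&\quad+\sum_{\ell=1}^k\int_{\RR}\gamma^{(\ell)}(t,X(t^-),\mu_{t^-},\zeta)\,\widetilde N_\ell(dt,d\zeta);\qquad X(0)=x_0.\label{MV}
\end{align}
The coefficients are Borel functions of $(t,x,\mu)\in[0,T]\times\RR^d\times\mathcal P(\RR^d)$ and, in the case of $\gamma^{(\ell)}$, of $\zeta$. Here $\alpha$ and $\gamma^{(\ell)}$ have values in $\RR^d$, and $\beta$ has values in $\RR^{d\times m}$. Omitted arguments are $(s,x,\mu_s)$ and $\zeta$. Put
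\[
\kappa_s(x)=|\alpha|+|\beta|^2+\sum_{\ell=1}^k\int_{\RR}|\gamma^{(\ell)}|^2\,\nu_\ell(d\zeta).
\]

\begin{definition}
A solution of \eqref{MV} consists of a c\`adl\`ag $\mathbb F$-adapted process $X$ and a c\`adl\`ag $\mathcal P(\RR^d)$-valued process $\mu$ with the following properties. For each $t$, $\mu_t$ is a regular conditional distribution of $X(t)$ given $\Fc{t}$. Almost surely $\int_0^T\kappa_s(X(s))\,ds<\infty$, so that the integrals in \eqref{MV} exist, and \eqref{MV} holds.
\end{definition}

The c\`adl\`ag version of $\mu$ is the one that gives a meaning to $\mu_{t^-}$ in \eqref{MV}. The solution need not be strong or unique. Our only assumption on it is
\begin{equation}\label{H}
\int_0^T\langle\mu_s,\kappa_s\rangle\,ds<\infty\quad\text{a.s.}
\end{equation}
This holds trivially if $\kappa$ is bounded. By \eqref{cond} it also holds if $\EE\int_0^T\kappa_s(X(s))\,ds<\infty$.

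The operators in \eqref{intro} are\footnote{The entries $\beta_{j,1}$ form the column of $\beta$ that multiplies $dB_1$. They are written $\beta_{1,j}$ in \cite[Theorem 3.3]{AO}.}
\begin{align}
A_0^*\mu_s&=-\sum_{j=1}^dD_j[\alpha_j\mu_s]+\frac12\sum_{n,j=1}^dD_{n,j}[(\beta\beta^T)_{n,j}\mu_s]\nonumber\\
&\quad+\sum_{\ell=1}^k\int_{\RR}\Big\{\mu_s^{(\gamma^{(\ell)})}-\mu_s+\sum_{j=1}^dD_j[\gamma_j^{(\ell)}\mu_s]\Big\}\nu_\ell(d\zeta),\label{A0*}\\
A_1^*\mu_s&=-\sum_{j=1}^dD_j[\beta_{j,1}\mu_s].\label{A1*}
\end{align}
They are the adjoints of the random operators defined for $\varphi\in C_b^2$ by
\begin{align*}
A_0\varphi(s,x)&=\alpha\cdot\nabla\varphi(x)+\frac12\sum_{n,j=1}^d(\beta\beta^T)_{n,j}D_{n,j}\varphi(x)\\
&\quad+\sum_{\ell=1}^k\int_{\RR}\big\{\varphi(x+\gamma^{(\ell)})-\varphi(x)-\gamma^{(\ell)}\cdot\nabla\varphi(x)\big\}\nu_\ell(d\zeta),\\
A_1\varphi(s,x)&=\sum_{j=1}^d\beta_{j,1}D_j\varphi(x),
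\end{align*}
where we put $A_0\varphi=\infty$ if a $\nu_\ell$-integral fails to converge absolutely. Indeed, by Taylor's formula the last integrand is bounded by a constant times $|\gamma^{(\ell)}|^2$. Hence
\begin{equation}\label{taylor}
|A_0\varphi(s,x)|+|A_1\varphi(s,x)|^2\le C_\varphi\,\kappa_s(x),
\end{equation}
where $C_\varphi>0$ depends only on $d$ and on bounds for the first two derivatives of $\varphi$. Whenever $\langle\mu_s,\kappa_s\rangle<\infty$, Fubini's theorem therefore shows that \eqref{A0*} and \eqref{A1*} are tempered distributions with
\[
\langle A_p^*\mu_s,\varphi\rangle=\langle\mu_s,A_p\varphi\rangle;\qquad p=0,1.
\]
Under \eqref{H} this is so outside a $ds\otimes P$-null set. On such null sets all integrands below are taken to be zero.

\begin{theorem}[Stochastic Fokker-Planck equation]\label{main}
Let $(X,\mu)$ be a solution of \eqref{MV} which satisfies \eqref{H}. Then
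\begin{equation}\label{FP}
d\mu_t=A_0^*\mu_t\,dt+A_1^*\mu_t\,dB_1(t);\qquad\mu_0=\delta_{x_0},
\end{equation}
in the sense of distributions. More precisely, for every $\varphi\in C_b^2$, and so for every $\varphi\in\mathcal S$, almost surely for all $t\in[0,T]$,
\begin{equation}\label{weak}
\langle\mu_t,\varphi\rangle=\varphi(x_0)+\int_0^t\langle\mu_s,A_0\varphi\rangle\,ds+\int_0^t\langle\mu_s,A_1\varphi\rangle\,dB_1(s).
\end{equation}
\end{theorem}

\dproof
\emph{Step 1: Subtract.} We may take $\varphi$ real. By \eqref{H} and \eqref{taylor},
\[
K(t):=\int_0^t\big\langle\mu_s,|A_0\varphi|+|A_1\varphi|^2\big\rangle\,ds<\infty .
\]
So the right-hand side of \eqref{weak} is well defined; call it $Y(t)$. Both $K$ and $Y$ are continuous and $\mathbb F^{(1)}$-adapted. By the It\^o formula, $R:=\varphi(X)-Y$ satisfies $R(0)=0$ and
\[
dR=a_0\,ds+a_1\,dB_1+dM,\qquad a_p(s):=A_p\varphi(s,X(s))-\langle\mu_s,A_p\varphi\rangle .
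\]
Here $M$ is a sum of stochastic integrals with respect to $B_2,\dots,B_m$ and $\widetilde N_1,\dots,\widetilde N_k$. It is thus an $\mathbb F$-local martingale with $[M,B_1]=0$.

\medskip\noindent
\emph{Step 2: Stop.} Fix an integer $c>|\varphi(x_0)|$ and let
\[
\tau=\inf\{t\in[0,T]:|Y(t)|+K(t)\ge c\},\qquad\inf\emptyset=\infty.
\]
Then $R^\tau(t):=R(t\wedge\tau)$ is bounded by $\sup|\varphi|+c$. Put $b_p(s)=\one_{\{s<\tau\}}a_p(s)$. Since $\{s<\tau\}\in\Fc{s}$ and $|A_1\varphi|\le1+|A_1\varphi|^2$, formula \eqref{cond} gives
\begin{equation}\label{centred}
\EE\int_0^T(|b_0|+|b_1|)\,ds\le2(c+T),\qquad
\EE[b_p(s)|\Fc{s}]=0\ \text{ for a.e. }s.
\end{equation}

\medskip\noindent
\emph{Step 3: Test.} Fix $t\le T$ and let $h=\sum_{j=1}^r\lambda_j\one_{[0,t_j]}$, with $\lambda_j\in\RR$ and $t_j\in[0,t]$. The process
\[
Z(s)=\exp\Big(i\int_0^sh\,dB_1+\frac12\int_0^sh(v)^2\,dv\Big)
\]
is bounded and $\mathbb F^{(1)}$-adapted, and $dZ=ihZ\,dB_1$. As $[M,B_1]=0$, the product rule gives
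\begin{equation}\label{product}
d(ZR^\tau)=Z(b_0+ihb_1)\,ds+dL,
\end{equation}
where $L=\int Z(b_1+ihR^\tau_-)\,dB_1+\int Z\,dM^\tau$ is a local martingale. Because $Z$, $h$ and $R^\tau$ are bounded, \eqref{product} and \eqref{centred} show that $\sup_{s\le T}|L(s)|$ is integrable. Hence $\EE[L(t)]=0$, and by \eqref{centred}
\[
\EE[Z(t)R^\tau(t)]=\int_0^t\EE\Big[Z(s)\,\EE\big[b_0(s)+ih(s)b_1(s)\,\big|\,\Fc{s}\big]\Big]\,ds=0.
\]
Now $Z(t)$ is a positive constant times $\exp(i\sum_j\lambda_jB_1(t_j))$, so Lemma \ref{fourier} yields $\EE[R^\tau(t)|\Fc{t}]=0$. On the event $\{t<\tau\}\in\Fc{t}$ this reads $\langle\mu_t,\varphi\rangle=Y(t)$. Almost surely $\tau=\infty$ for all large $c$, so \eqref{weak} holds a.s.\ for each $t$. Both sides are right-continuous, so it holds a.s.\ for all $t$.
\fproof

\begin{remark}\label{scope}
{\rm In \cite{AO} the coefficients are bounded and continuous in $(t,x)$, and $\int\zeta^2\nu_\ell(d\zeta)<\infty$. We compare this setting with \eqref{H}.
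\begin{itemize}
\item If the $\nu_\ell$ are finite, or $|\gamma^{(\ell)}|\le C|\zeta|$, or more generally $\gamma^{(\ell)}$ is bounded in $L^2(\nu_\ell)$, then $\kappa$ is bounded and \eqref{H} is automatic.

\item If $\nu_\ell$ is infinite, a uniform bound $|\gamma^{(\ell)}|\le\Gamma$ does not by itself make the jump term converge. The proof in \cite{AO} takes the integrals $\int_0^t\langle\mu_s,A_0\psi_y\rangle\,ds$, where $\psi_y(x)=e^{-iy\cdot x}$, to exist. Their absolute convergence for all $y$ is \emph{equivalent} to \eqref{H}. One direction is \eqref{taylor}. For the other, if $|y|\Gamma\le1$ and $A_0\psi_y$ is finite, then
\[
|A_0\psi_y|\ge-\mathrm{Re}\big(\overline{\psi_y}A_0\psi_y\big)
\ge\sum_\ell\int_{\RR}\big(1-\cos(y\cdot\gamma^{(\ell)})\big)\,d\nu_\ell
\ge\frac13\sum_\ell\int_{\RR}(y\cdot\gamma^{(\ell)})^2\,d\nu_\ell,
\]
and it suffices to take $y$ along each coordinate axis.

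\item Our proof uses \eqref{H} only to get $K(T)<\infty$. So for bounded coefficients, with no further assumption, \eqref{weak} holds for each $\varphi\in C_b^2$ whose drift term converges absolutely, that is, for which $\int_0^T\langle\mu_s,|A_0\varphi|\rangle\,ds<\infty$ a.s.
\end{itemize}}
\end{remark}

\section{The controlled equation and the absolutely continuous case}

Two further forms of \eqref{FP} are used in \cite{AO}, and both are special cases of Theorem \ref{main}.

First, let the coefficients also be Borel in a control variable, and let $u(t,x,\mu)$ be a Borel feedback control. Substituting $u$ gives Borel coefficients again. Hence \eqref{FP} holds for every solution of the controlled equation that satisfies \eqref{H}, even if $u$ is discontinuous.

Second, suppose that \eqref{H} holds and that $\mu_t(dx)=\rho(t,x)\,dx$ for $t>0$. Then \eqref{weak} is the distributional form of the equation $d\rho=A_0^*\rho\,dt+A_1^*\rho\,dB_1(t)$ of \cite[Theorem 5.4]{AO}.

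\begin{example}
{\rm The linear-quadratic model of \cite[Section 6.1]{AO} has unbounded coefficients. Here $d=1$ and
\[
\alpha=u,\qquad\beta=(\theta,\sigma\bar\mu),\qquad\gamma=\gamma_0(\zeta)\bar\mu,
\]
where $\theta,\sigma$ are constants and $\bar\mu$ is the mean of $\mu$ (taken to be $0$ if it does not exist). Assume that $\int\gamma_0^2\,d\nu<\infty$ and that $u=k_1(t)x+k_2(t)\bar\mu$ with $k_1,k_2$ bounded and Borel. Then
\[
\langle\mu_s,\kappa_s\rangle\le C\Big(1+\int_{\RR}x^2\mu_s(dx)\Big).
\]
So every solution with $\int_0^T\EE[X(s)^2]\,ds<\infty$ satisfies \eqref{H}, and its conditional law solves
\begin{align*}
d\mu_t&=\Big(-D[u\mu_t]+\tfrac12(\theta^2+\sigma^2\bar\mu_t^2)D^2\mu_t\\
&\qquad+\int_{\RR}\big\{\mu_t^{(\gamma_0\bar\mu_t)}-\mu_t+\gamma_0\bar\mu_tD\mu_t\big\}\nu(d\zeta)\Big)dt-\theta D\mu_t\,dB_1(t).
\end{align*}}
\end{example}

\section{Summary}
\begin{itemize}
\item The stochastic Fokker-Planck equation of \cite{AO} holds for every solution with Borel coefficients that satisfies \eqref{H}. For bounded coefficients, \eqref{H} is the absolute convergence of the jump term.
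\item After the It\^o formula, the proof consists of one product rule for two bounded processes and the uniqueness theorem for Fourier transforms. The interchange identities \eqref{four} are not needed.
\item Under the same condition, the theorem covers Borel feedback controls and conditional densities.
\end{itemize}

\end{document}
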